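# THE NUMBER OF NEWTON–LAVRENTIEV STEPS NEEDED FOR MONOTONE ILL-POSED EQUATIONS FROM AN ARBITRARY STARTING POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for Newton's method applied to the Lavrentiev equation $F(x)+\alpha(x-x_0)=y^\delta$ usually require $h=Kd$ to be small. Here $K$ is the constant in a Lipschitz-type range invariance condition and $d$ bounds the initial error. We study the cost of solving this equation when $h$ is large. The operator $F$ is monotone on a whole Hilbert space, the range invariance condition is imposed on pairs of points at distance at most $1/K$, and a step is one evaluation of $F$ and $F'$. We show that the iteratively regularized method, with a rule based on the step length, converges quadratically after at most $64h^2+1$ steps, for every $x_0$, $\alpha$ and $\delta$. If $\|F'\|\le\kappa\alpha$, $h$ is large and $\kappa\ge h^8$, then $O(\min\{h^2,(h\ln\kappa)^{2/3}\})$ steps suffice. In infinite dimensions no deterministic method improves on this count by more than a factor $O(\ln^2h)$. Under a general source condition and for small $\delta$, the balancing principle gives an order optimal error in $O(1+h^2+\ln\ln(1/\delta))$ steps.

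*Key words and phrases:* Ill-posed problems, monotone operators, Lavrentiev regularization, global convergence, lower complexity bounds, balancing principle.

*2020 Mathematics Subject Classification:* 65J15, 65J20, 47H05, 47J06, 65Y20.

## 1. Introduction

Let $X$ be a real Hilbert space. We are concerned with the work needed to solve an ill-posed equation

$$F(x)=y, \tag{1.1}$$

in which $F:X\to X$ is Fréchet differentiable and monotone, that is,

$$\langle F(x)-F(u),x-u\rangle\ge0,\qquad x,u\in X. \tag{1.2}$$

We write $\hat x$ for a solution of (1.1) and $U(x,R)$ for the open ball with center $x$ and radius $R$. The right-hand side is known through data $y^\delta$ with

$$\|y-y^\delta\|\le\delta. \tag{1.3}$$

Given an initial guess $x_0$ and $\alpha>0$, Lavrentiev's method replaces (1.1) by

$$F(x)+\alpha(x-x_0)=y^\delta. \tag{1.4}$$

By Minty's theorem [15], equation (1.4) has exactly one solution $x_\alpha^\delta$. To describe the iterations used to compute it, put $R_\beta(u)=F'(u)+\beta I$ and

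$$G_\beta(u)=u-R_\beta(u)^{-1}\big(F(u)-y^\delta+\beta(u-x_0)\big),\qquad\beta>0. \tag{1.5}$$

Bakushinsky and Smirnova [2] and Mahale and Nair [13] studied the method

$$x_{k+1}=G_{\beta_k}(x_k),\qquad k=0,1,2,\dots, \tag{1.6}$$

with prescribed parameters for which $\beta_k/\beta_{k+1}$ is bounded; see [19] for recent work. Such parameters need at least a multiple of $\ln(1/\alpha)$ steps to reach the level $\alpha$. George and Elmahdy [8] took $\beta_k=\alpha$ and proved local quadratic convergence under the following condition, which is also used in [18, 20].

**Assumption 1.** *For all $x,u$ in a ball containing $x_0$ and $\hat x$, and all $v\in X$, there is $\Phi(x,u,v)\in X$ with*

$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad\|\Phi(x,u,v)\|\le K\|x-u\|\,\|v\|. \tag{1.7}$$

Argyros and George [1] sought a larger set of admissible starting points. They restricted the ball on which the constant is computed, and used a centered condition.

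**Assumption 2.** *On the restricted ball, the identity in (1.7) holds with $\|\Phi(x,u,v)\|\le L'(\|x-x_0\|+\|u-x_0\|)\|v\|$.*

Their theorem still requires $16L'\|x_0-\hat x\|\le1$. We ask what can be done from an arbitrary starting point, and at what price. We follow the idea of restricting the Lipschitz condition, but we restrict the distance between the two points and leave their location free.

**Assumption 3.** *There is $K>0$ such that (1.7) holds for all $x,u,v\in X$ with $\|x-u\|\le1/K$.*

A *step* means one evaluation of $F$ and $F'$ at one point. Linear algebra with a derivative that has already been evaluated is not counted; it may involve several shifts $\beta$. Let $d\ge\|x_0-x_\alpha^\delta\|$ and $h=Kd$. Under Assumption 3 we prove the following.

- If $\beta_k$ is chosen so that the steps of (1.6) have length $1/(4K)$ until $\beta_k$ reaches $\alpha$, then quadratic convergence to $x_\alpha^\delta$ sets in after at most $64h^2+1$ steps. This number does not depend on $\alpha$, $\delta$ or $\|F'\|$ (Theorem 2.3).

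- Let $X$ be infinite-dimensional and separable, $\|F'\|\le\kappa\alpha$, $h$ sufficiently large and $\kappa\ge h^8$. The least number $\mathcal N(h,\kappa)$ of steps with which a deterministic method can guarantee an error below $d/20$ satisfies
$$\frac{c}{\ln^2h}\min\{h^2,(h\ln\kappa)^{2/3}\}\le\mathcal N(h,\kappa)\le C\min\{h^2,(h\ln\kappa)^{2/3}\}, \tag{1.8}$$
with absolute constants $c,C>0$ (Theorems 2.6 and 5.3). Thus, up to the factor $\ln^2h$, the cost grows like $(\ln(1/\alpha))^{2/3}$ as $\alpha$ decreases, and then levels off.

- Under a general source condition and for small $\delta$, an order optimal approximation of $\hat x$ is obtained in $O(1+K^2\|x_0-\hat x\|^2+\ln\ln(1/\delta))$ steps, without knowledge of the source condition (Theorem 4.1).

**Remark 1.1.** Assumption 3 follows from (1.7) for all pairs $x,u\in X$, and its constant can be exponentially smaller than those in Assumptions 1 and 2 (Example 6.2). Both sides of (1.8) refer to the class defined by Assumption 3. For the smaller class in which (1.7) holds for all pairs, our upper bounds apply, but we do not know whether they are sharp. We claim no global result under Assumption 2 alone.

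**Remark 1.2.** The closest results concern convex minimization, with a condition that compares Hessians as quadratic forms. Marteau-Ferey, Bach and Rudi [14] follow the regularization path with a number of Newton steps of order $(1+h)\ln(1/\alpha)$. Carmon et al. [4] obtain $h^{2/3}$ times logarithmic factors from an oracle that minimizes over small balls, and show that this exponent is optimal for that oracle; see also [6]. These bounds need a potential. When the error is measured in norm, they are not uniform in $\alpha$. For exact minimization of a convex function over balls of radius $r$, termination after about $(d/r)^2$ calls is shown in [9]. For monotone operators whose derivative is Lipschitz in the operator norm, nearly optimal counts are given in [12, 21]. They are powers of the inverse tolerance.

Several ingredients below are borrowed. Lemma 2.1 is a standard affine invariant Newton estimate [5], and Lemma 2.2 goes back to Halpern [10]. Zhang et al. [21] had the idea of bounding the second differences of an anchored proximal sequence and using them to pay for extrapolated inner iterations. Lemma 2.5 is a version that covers all scales of the parameter at once, has no logarithmic loss, and tolerates errors of fixed size. Our lower bound uses the resisting oracle of [16] and a smoothed maximum, as in [7]. Its new element is a coupling of many such functions, on different scales, which preserves range invariance.

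Section 2 contains the two methods and their step counts. Sections 3 and 4 treat source conditions and the choice of $\alpha$. The lower bound is proved in Section 5, and Section 6 gives examples.

## 2. Convergence analysis

In this section Assumption 3 holds, and $x_0,y^\delta\in X$ and $\alpha>0$ are arbitrary. We put $r=1/(4K)$.

By (1.2), $\langle F'(u)v,v\rangle\ge0$. Hence $R_\beta(u)$ is invertible and $\|R_\beta(u)v\|^2\ge\|F'(u)v\|^2+\beta^2\|v\|^2$. This gives $\|R_\beta(u)^{-1}\|\le1/\beta$ and $\|R_\beta(u)^{-1}F'(u)\|\le1$. With (1.7) we obtain

$$\|R_\beta(u)^{-1}(F'(x)-F'(u))\|\le K\|x-u\|\qquad\text{if }\|x-u\|\le1/K. \tag{2.1}$$

**Lemma 2.1.** *Let $u\in X$ and $\beta>0$.*

(a) *If $\|u-x_\beta^\delta\|\le1/K$, then $\|G_\beta(u)-x_\beta^\delta\|\le\frac K2\|u-x_\beta^\delta\|^2$.*

(b) *If $\ell:=\|G_\beta(u)-u\|\le r$, then $\|u-x_\beta^\delta\|\le5\ell/4$ and $\|G_\beta(u)-x_\beta^\delta\|\le\ell/4$.*

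**Proof.** Let $T(x)=x-R_\beta(u)^{-1}(F(x)-y^\delta+\beta(x-x_0))$. Its only fixed point is $x_\beta^\delta$, and $T(u)=G_\beta(u)$. For $\|x-u\|\le1/K$, (2.1) gives $\|T'(x)\|\le K\|x-u\|$, and therefore

$$\|T(x)-G_\beta(u)\|\le\tfrac K2\|x-u\|^2. \tag{2.2}$$

Taking $x=x_\beta^\delta$ proves (a).

In case (b), the right side of (2.2) is at most $\ell/4$ when $\|x-u\|\le5\ell/4$. So $T$ maps this closed ball into itself, with Lipschitz constant at most $5/16$. The ball therefore contains $x_\beta^\delta$, and (2.2) gives the second estimate. ∎

We set $x_\infty^\delta=x_0$. The next lemma shows that the path $\beta\mapsto x_\beta^\delta$ has bounded quadratic variation on $[\alpha,\infty]$.

**Lemma 2.2.** (cf. [10]) *For $0<\beta<\beta'\le\infty$,*

$$\|x_\beta^\delta-x_{\beta'}^\delta\|^2\le\|x_\beta^\delta-x_0\|^2-\|x_{\beta'}^\delta-x_0\|^2.$$

**Proof.** We may take $\beta'<\infty$. Put $z=x_\beta^\delta-x_0$ and $z'=x_{\beta'}^\delta-x_0$. By (1.2) and (1.4), $\langle\beta'z'-\beta z,z-z'\rangle\ge0$. Thus $(\beta'-\beta)\langle z',z-z'\rangle\ge\beta\|z-z'\|^2\ge0$. Now expand $\|z'+(z-z')\|^2$. ∎

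We choose the parameters in (1.6) by the following rule, with $\beta_{-1}=\infty$.

**Rule (S).** *If $\|G_\alpha(x_k)-x_k\|\le r$, take $\beta_k=\alpha$. Otherwise take any $\beta_k\in(\alpha,\beta_{k-1})$ with $\|G_{\beta_k}(x_k)-x_k\|=r$.*

**Theorem 2.3.** *Under Assumption 3, method (1.6) with Rule (S) is well defined. There is an integer*

$$k_0\le64K^2\|x_0-x_\alpha^\delta\|^2$$

*such that $\beta_k=\alpha$ for all $k\ge k_0$, and*

$$\|x_{k_0+1+j}-x_\alpha^\delta\|\le\frac2K\,32^{-2^j},\qquad j=0,1,2,\dots \tag{2.3}$$

*In particular, at most $1+64K^2\|x_0-x_\alpha^\delta\|^2$ steps give a point within $1/(16K)$ of $x_\alpha^\delta$.*

**Proof.** We show by induction that $x_k$ is defined and

$$\|x_k-x_{\beta_{k-1}}^\delta\|\le r/4. \tag{2.4}$$

This is clear for $k=0$, and $G_\beta(x_0)\to x_0$ as $\beta\to\infty$. If (2.4) holds for some $k\ge1$, Lemma 2.1(a) gives

$$\|G_{\beta_{k-1}}(x_k)-x_k\|\le\tfrac r4+\tfrac K2\left(\tfrac r4\right)^2<r.$$

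Since $G_\beta(x_k)$ is continuous in $\beta$, Rule (S) can be satisfied in both cases. We also see that $\beta_{k-1}=\alpha$ implies $\beta_k=\alpha$. The new step has length at most $r$, so Lemma 2.1(b) gives (2.4) for $k+1$.

If $\beta_k>\alpha$, the step has length $r$, and (2.4) yields $\|x_{\beta_k}^\delta-x_{\beta_{k-1}}^\delta\|\ge r/2$. If this happens for $k=0,\dots,n-1$, then Lemma 2.2 gives

$$\frac{nr^2}4\le\sum_{k=0}^{n-1}\|x_{\beta_k}^\delta-x_{\beta_{k-1}}^\delta\|^2\le\|x_{\beta_{n-1}}^\delta-x_0\|^2\le\|x_\alpha^\delta-x_0\|^2.$$

This bounds the first index $k_0$ with $\beta_{k_0}=\alpha$. Estimate (2.3) is (2.4) for $j=0$, and it follows from Lemma 2.1(a) for larger $j$. ∎

**Remark 2.4.** Rule (S) needs $K$, but no bound on the initial error. The proof uses $F$ only on $U(x_\alpha^\delta,\|x_0-x_\alpha^\delta\|+1/K)$, so it is enough that the hypotheses hold there. One may also accept any step length in $[3r/4,r]$, with $256$ in place of $64$. A suitable $\beta_k$ is then found by bisection.

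We next use Theorem 2.3 as an inner iteration. Suppose that numbers $d$ and $\Lambda$ are known such that, with $h=Kd$,

$$\|x_0-x_\alpha^\delta\|\le d,\qquad1\le\Lambda\le h^2,\qquad e^\Lambda\ge\frac{hK\|F(x_0)-y^\delta\|}{\alpha}. \tag{2.5}$$

Put

$$\gamma=\Big(\frac{h^2}\Lambda\Big)^{1/3},\quad q=\frac\gamma{\gamma+1},\quad\lambda_k=\frac{\alpha e^\Lambda}h\,q^{k-1},\quad n=1+\lceil(\gamma+1)\Lambda\rceil,\quad\varepsilon=\frac1{16K}.$$

Then $1\le\gamma\le h$, $n\le4\gamma\Lambda$ and $\lambda_n\le\alpha/h$.

**Method (E).** Let $u_{-1}=u_0=x_0$. For $k=1,\dots,n$, let $\bar u_k$ be the solution of

$$F(x)-y^\delta+\alpha(x-x_0)+\lambda_k\big(x-qu_{k-1}-(1-q)x_0\big)=0. \tag{2.6}$$

Write (2.6) in the form (1.4), with parameter $\alpha+\lambda_k$, initial guess

$$a_k=2u_{k-1}-u_{k-2}$$

and the corresponding known right-hand side. Apply Theorem 2.3 to obtain $u_k$ with $\|u_k-\bar u_k\|\le\varepsilon$. Finally, rewrite (1.4) itself with initial guess $u_n$ and apply Theorem 2.3 once more.

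**Lemma 2.5.** *Let $\bar u_{-1}=\bar u_0=x_0$ and $b_k=\bar u_k-2\bar u_{k-1}+\bar u_{k-2}$. Under (2.5),*

$$\|\bar u_n-x_\alpha^\delta\|\le\frac2K,\qquad\sum_{k=1}^n\|b_k\|^2\le\frac3{K^2}+\frac{18d^2}{\gamma^2}+6n\varepsilon^2.$$

**Proof.** After a translation, $x_0=0$. The operator $A(x)=F(x)-y^\delta+\alpha x$ is strongly monotone with constant $\alpha$ and vanishes at $x^*=x_\alpha^\delta$. Taking the inner product of (2.6) with $\bar u_k-x^*$ gives

$$(\alpha+\lambda_k)\|\bar u_k-x^*\|\le\lambda_k\|qu_{k-1}-x^*\|. \tag{2.7}$$

If $\|\bar u_{k-1}-x^*\|\le2d$, then, because $\gamma\varepsilon\le d$,

$$\|qu_{k-1}-x^*\|\le q(2d+\varepsilon)+(1-q)d\le2d.$$

By induction, $\|\bar u_k-x^*\|\le2d$ and $\|\bar u_k\|\le3d$ for all $k$. For $k=n$, (2.7) gives $\|\bar u_n-x^*\|\le2d/h=2/K$. Monotonicity also gives $\|\bar u_1\|\le\|A(0)\|/\lambda_1\le1/K$.

Put $v_k=\bar u_k-\bar u_{k-1}$, $e_k=u_k-\bar u_k$ and $\sigma=(1-q)^2/q\le\gamma^{-2}$. For $k\ge2$, (2.6) yields

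$$A(\bar u_k)-A(\bar u_{k-1})=-\lambda_k\big(b_k-\sigma\bar u_{k-1}-qe_{k-1}+e_{k-2}\big).$$

The inner product of the left side with $v_k$ is nonnegative. Since $b_k=v_k-v_{k-1}$, it follows that

$$\|v_k\|^2-\|v_{k-1}\|^2+\|b_k\|^2+\sigma\|v_k\|^2\le\sigma\big(\|\bar u_k\|^2-\|\bar u_{k-1}\|^2\big)+2\langle qe_{k-1}-e_{k-2},v_k\rangle. \tag{2.8}$$

In the following sums $k$ runs from $2$ to $n$. Summation by parts, with $e_0=0$, gives

$$
\begin{aligned}
2\sum\langle qe_{k-1}-e_{k-2},v_k\rangle
&=2\langle e_{n-1},v_n\rangle-2\sum\langle e_{k-2},b_k\rangle-2(1-q)\sum\langle e_{k-1},v_k\rangle\\
&\le\|v_n\|^2+\tfrac12\sum\|b_k\|^2+\sigma\sum\|v_k\|^2+3n\varepsilon^2.
\end{aligned}
$$

Summing (2.8), we obtain

$$\tfrac12\sum\|b_k\|^2\le\|v_1\|^2+\sigma\|\bar u_n\|^2+3n\varepsilon^2.$$

As $b_1=v_1=\bar u_1$, the assertion follows. ∎

**Theorem 2.6.** *Under Assumption 3 and (2.5), Method (E) gives a point within $1/(16K)$ of $x_\alpha^\delta$ in at most $3000\,(h\Lambda)^{2/3}$ steps. After $j$ further Newton steps the error is at most $\frac2K32^{-2^j}$.*

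**Proof.** We have $\|\bar u_k-a_k\|\le\|b_k\|+3\varepsilon$. By Theorem 2.3, the number of steps spent on $u_k$ is at most

$$1+64K^2\big(2\|b_k\|^2+18\varepsilon^2\big)=5.5+128K^2\|b_k\|^2.$$

The final run starts within $33/(16K)$ of $x_\alpha^\delta$, so it takes at most $274$ steps. By Lemma 2.5 the total is at most

$$8.5\,n+2304\,h^2/\gamma^2+658.$$

It remains to use $n\le4\gamma\Lambda$ and $\gamma\Lambda=h^2/\gamma^2=(h\Lambda)^{2/3}\ge1$. The last assertion is (2.3). ∎

**Remark 2.7.** Suppose that the inequality in Assumption 3 is replaced by $\|\Phi(x,u,v)\|\le\|v\|/5$ for $\|x-u\|\le1/K$. Then (2.2) holds with right side $\|x-u\|/5$, and Lemma 2.1(b) is unchanged. The same proofs give the same counts for reaching the accuracy $1/(16K)$. The final convergence is then linear, with ratio $1/5$. This covers Hölder and other moduli of continuity.

## 3. Error bounds under source conditions

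We now let $F(\hat x)=y$ and (1.3) hold. The smoothness of the initial error is expressed as follows.

**Assumption 4.** *There is a continuous increasing function $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(0+)=0$ such that*

$$\|\alpha R_\alpha(\hat x)^{-1}(x_0-\hat x)\|\le\varphi(\alpha),\qquad\alpha>0.$$

This is the estimate that the usual source conditions provide [18, 20], and it does not require $F'(\hat x)$ to be self-adjoint. In [1] the source condition is posed at $x_0$. Applying (2.1) along the segment from $\hat x$ to $x_0$ gives $\|R_\alpha(\hat x)^{-1}R_\alpha(x_0)\|\le e^{K\|x_0-\hat x\|}$. So the corresponding estimate at $x_0$ implies Assumption 4, with $\varphi$ multiplied by this constant.

**Proposition 3.1.** *Let Assumptions 3 and 4 hold and let $\alpha>0$.*

(a) *If $\|u-\hat x\|\le1/K$, then $\|G_\alpha(u)-\hat x\|\le\frac K2\|u-\hat x\|^2+2\varphi(\alpha)+\delta/\alpha$.*

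(b) *If $\varphi(\alpha)+\delta/\alpha\le r$, then $\|x_\alpha^\delta-\hat x\|\le\frac54(\varphi(\alpha)+\delta/\alpha)$.*

**Proof.** For the map $T$ of L2.1 with $\beta=\alpha$,

$$T(\hat x)-\hat x=R_\alpha(u)^{-1}\big(y^\delta-y+\alpha(x_0-\hat x)\big).$$

By (2.1), $\|R_\alpha(u)^{-1}R_\alpha(\hat x)\|\le2$, and (a) follows from (2.2). For $u=\hat x$ the same identity gives $\|G_\alpha(\hat x)-\hat x\|\le\varphi(\alpha)+\delta/\alpha$. Hence (b) follows from Lemma 2.1(b). ∎

One step at $u$ determines $G_\alpha(u)$ for all $\alpha$. We apply the balancing principle of Pereverzev and Schock [17] to this family; compare [3]. For $\delta>0$ and an integer $M\ge1$ let

$$\alpha_i=100K\delta\cdot2^i\quad(0\le i\le M),\qquad E_\delta=\min_{0\le i\le M}\max\{\varphi(\alpha_i),\delta/\alpha_i\}.$$

Define $\mathcal B(u)=G_{\alpha_s}(u)$, where

$$s=\max\big\{i\le M:\ \|G_{\alpha_i}(u)-G_{\alpha_j}(u)\|\le4\delta/\alpha_j\ \text{ for all }j<i\big\}.$$

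We shall assume that $\delta$ is so small that

$$K\varphi(100K\delta)\le1/400. \tag{3.1}$$

**Proposition 3.2.** *Let Assumptions 3 and 4 and (3.1) hold. If $\|u-\hat x\|\le1/(12K)$, then*

$$\|\mathcal B(u)-\hat x\|\le\min\Big\{\frac1{12K},\ 24E_\delta+6K\|u-\hat x\|^2\Big\}.$$

**Proof.** Put $\phi_i=2\varphi(\alpha_i)+\frac K2\|u-\hat x\|^2$. These numbers increase with $i$, and

$$K\phi_0\le\tfrac1{200}+\tfrac1{288}<\tfrac1{100}=K\delta/\alpha_0.$$

Let $l\le M$ be the largest index with $\phi_l\le\delta/\alpha_l$. By Proposition 3.1(a), $\|G_{\alpha_j}(u)-\hat x\|\le2\delta/\alpha_j$ for $j\le l$. Therefore $s\ge l$, and

$$\|\mathcal B(u)-\hat x\|\le6\delta/\alpha_l\le6/(100K)<1/(12K).$$

If $i\le l$, then $\delta/\alpha_l\le\delta/\alpha_i$. If $i>l$, then $\delta/\alpha_l=2\delta/\alpha_{l+1}<2\phi_i$. Taking $i$ to be the minimizing index in $E_\delta$ gives $\delta/\alpha_l\le4E_\delta+K\|u-\hat x\|^2$. ∎

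## 4. Implementation of the adaptive choice rule

The following algorithm uses $K$ and $\delta$. It needs neither $\varphi$ nor any information on $\|x_0-\hat x\|$.

### 4.1. Algorithm

- Choose any $x_0$ and an integer $M\ge1$.
- Run (1.6) with Rule (S) and $\alpha=\alpha_0$ until one step with $\beta_k=\alpha_0$ has been made. Call the result $w_0$.
- Put $J=\lceil\log_2(3M)\rceil$ and compute $w_{j+1}=\mathcal B(w_j)$ for $0\le j<J$.
- Return $w_J$.

**Theorem 4.1.** *Let Assumptions 3 and 4 and (3.1) hold. The algorithm makes at most*

$$1+\big(8K\|x_0-\hat x\|+\tfrac18\big)^2+\lceil\log_2(3M)\rceil$$

*steps, and $\|w_J-\hat x\|\le72E_\delta$. If the solution $\alpha_\delta$ of $\alpha\varphi(\alpha)=\delta$ satisfies $\alpha_\delta\le\alpha_M$, then*

$$\|w_J-\hat x\|\le144\,\varphi(\alpha_\delta). \tag{4.1}$$

**Proof.** By (3.1) and Proposition 3.1(b), $\|x_{\alpha_0}^\delta-\hat x\|\le1/(64K)$. Theorem 2.3 gives the step count and $\|w_0-\hat x\|\le5/(64K)<1/(12K)$.

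Put $\theta_j=9K\|w_j-\hat x\|$. Proposition 3.2 and the inequality $a+b\le\max\{3a,3b/2\}$ yield

$$\theta_j\le3/4,\qquad\theta_{j+1}\le\max\{648KE_\delta,\theta_j^2\}.$$

By induction, $\theta_j\le\max\{648KE_\delta,(3/4)^{2^j}\}$. Since $E_\delta\ge\delta/\alpha_M$, we have $(3/4)^{2^J}\le2^{-M}\le100KE_\delta$. This proves the first error bound.

By (3.1), $\alpha_0\varphi(\alpha_0)<\delta$. So if $\alpha_\delta\le\alpha_M$, some $i\le M$ satisfies $\alpha_i\le\alpha_\delta<2\alpha_i$. It follows that $E_\delta\le2\varphi(\alpha_\delta)$. ∎

If $M$ is the least positive integer with $\alpha_M\ge1$, the conditions on $\delta$ hold for all small $\delta$, and $J=O(\ln\ln(1/\delta))$. Estimate (4.1) is the order optimal rate of [1, 18], with an absolute constant. For $\varphi(\alpha)=c\alpha^p$, $0<p\le1$, it is $O(\delta^{p/(p+1)})$.

## 5. Optimality of the step counts

Let $X$ be infinite-dimensional and separable. A *method* is any deterministic procedure that is given $x_0,y^\delta,\alpha,K,d,L$, chooses points one after another, receives $F$ and $F'$ at each, and then returns a point.

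Let $\mathcal N(h,\kappa)$ be the least number of steps with which some method returns a point at distance less than $d/20$ from $x_\alpha^\delta$, for all monotone $F$ and all $y^\delta$ such that Assumption 3 holds and

$$\sup_x\|F'(x)\|\le L,\qquad\|x_0-x_\alpha^\delta\|\le d.$$

By rescaling $x$ and $F$, this number depends only on $h=Kd$ and $\kappa=L/\alpha$.

For the lower bound we take

$$x_0=0,\qquad y^\delta=y=0,\qquad K=26,\qquad d=h/26,\qquad L=3h^2.$$

Put $\tau=2\ln h$ and $Z=d^2/(18\tau^2)$. Fix $h_0\ge4$ such that $Z\ge2$ for $h\ge h_0$, and assume $h\ge h_0$ and $\kappa\ge h^8$. Let $B\ge2$ be the largest even integer not exceeding $\min\{Z,\ln\kappa/(4\ln h)\}$, and let

$$m=\lfloor(Z/B)^{1/3}\rfloor,\qquad\eta=32m.$$

Then

$$Z/8\le Bm^3\le Z,\qquad\kappa\ge h^{4B},\qquad32\le\eta\le h^2. \tag{5.1}$$

The operator will consist of $B$ blocks, each on its own scale and each containing $m$ unknown directions. A step will reveal only one of these directions.

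We first describe one block. Let $\psi(t)=\sinh t-t$ for $t\ge0$, and $\psi(t)=0$ for $t\le0$. Then $\psi\in C^2$ and

$$0\le\psi''-\psi'\le1. \tag{5.2}$$

Put $W=\psi(\tau)$. Since $h\ge4$, we have $W>h^2/4$.

Vectors in $\mathbb R^m$ are given an additional coordinate, with index $m+1$, equal to zero. For $s\in\mathbb R^m$ define

$$t_k=\nu-2\tau k-s_k,\qquad p_k(s)=\psi(t_k),\qquad1\le k\le m+1,$$

where $\nu=\nu(s)$ is the unique number with $\sum_{k=1}^{m+1}p_k(s)=W$. Thus $t_k\le\tau$ for every $k$. The numbers $g_k=\psi'(t_k)$ lie in $[0,h^2]$ and are not all zero. So $\nu$ is of class $C^2$ by the implicit function theorem. For $z\in\mathbb R^{m+1}$ put

$$Ez=\frac{\sum_{k=1}^{m+1}g_kz_k}{\sum_{k=1}^{m+1}g_k},\qquad(Hz)_k=g_k(z_k-Ez).$$

Then $\nu'(s)z=Ez$ and $p_k'(s)z=-(Hz)_k$ for $z\in\mathbb R^m$. The matrix $H$ is symmetric, annihilates constant vectors, and satisfies $0\le H\le h^2I$. Finally, let

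$$S(s)=\sum_{k=1}^mp_k(s)=W-p_{m+1}(s).$$

Next we couple the blocks. For $s=(s_1,\dots,s_B)\in(\mathbb R^m)^B$ define

$$P_{j,1}(s)=S(s_{j-1})-p_1(s_j),\qquad P_{j,k}(s)=-p_k(s_j)\quad(2\le k\le m),$$

where terms referring to block $0$ are omitted. If $g_{j,k}$, $E_j$, $H_j$ are evaluated at $s_j$, then

$$(P'(s)z)_{j,k}=(H_jz_j)_k-\delta_{k1}\,g_{j-1,m+1}E_{j-1}z_{j-1}. \tag{5.3}$$

We give the first coordinate of each block the weight $\omega_1=m$, and the others the weight $\omega_k=1$. Let $\Omega$ be the diagonal matrix of these weights, and put

$$|z_j|^2=\sum_{k=1}^m\omega_kz_{j,k}^2,\qquad|z|^2=\sum_{j=1}^B|z_j|^2.$$

Note that $\|z_j\|_\infty\le|z_j|$ and $\sum_k\omega_k\le2m$.

**Lemma 5.1.** *For every $s$, the matrix $\mathcal A=\eta\Omega+P'(s)$ is invertible and*

$$\big|\mathcal A^{-1}P''(s)[z,w]\big|\le13\,|z|\,|w|.$$

**Proof.** By (5.3), the off-diagonal entries of $P'(s)$ are nonpositive. Its column sums are nonnegative, because $\sum_{j,k}P_{j,k}(s)=-S(s_B)$ is nondecreasing in each variable. Pairing $\mathcal A\xi$ with the vector of signs of $\xi$ therefore gives

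$$\|\mathcal A\xi\|_1\ge\eta\|\Omega\xi\|_1\ge\eta|\xi|. \tag{5.4}$$

In particular, $\mathcal A$ is invertible.

We claim that

$$|\eta\mathcal A^{-1}\Omega\zeta|\le3\sum_{i=1}^B|\zeta_i|\qquad\text{for all }\zeta. \tag{5.5}$$

It suffices to treat $\zeta$ supported in one block $i$. Let $\xi=\eta\mathcal A^{-1}\Omega\zeta$. By (5.3) and $H_j\ge0$, we have $\xi_j=0$ for $j<i$ and $|\xi_i|\le|\zeta_i|$. For $j>i$,

$$\eta\xi_{j,k}+g_{j,k}(\xi_{j,k}-E_j\xi_j)=0,\qquad2\le k\le m.$$

A nonzero maximum of $|\xi_{j,k}|$ cannot be attained at such an index $k$. Hence $\|\xi_j\|_\infty=|\xi_{j,1}|$, and

$$|\xi_j|\le\sqrt{2m}\,|\xi_{j,1}|\le\sqrt{2/m}\,\|\Omega\xi_j\|_1.$$

By (5.4), $\|\Omega\xi\|_1\le\|\Omega\zeta\|_1\le\sqrt{2m}\,|\zeta_i|$. So $\sum_{j>i}|\xi_j|\le2|\zeta_i|$, which proves (5.5).

Now consider one block, and write $\tilde z_k=z_k-Ez$ and $\tilde w_k=w_k-Ew$. Differentiating twice and using $\sum_{k=1}^{m+1}p_k=W$, we find

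$$p_k''[z,w]=\psi''(t_k)\tilde z_k\tilde w_k-\frac{g_k}{\sum_lg_l}\sum_l\psi''(t_l)\tilde z_l\tilde w_l.$$

If $\psi''$ is replaced by $\psi'$, the right side becomes $(H\zeta)_k$, where

$$\zeta_k=z_kw_k-(Ez)w_k-(Ew)z_k.$$

Indeed, $\zeta$ differs from $(\tilde z_k\tilde w_k)_k$ by a constant vector. We have $\zeta_{m+1}=0$ and $|\zeta|\le3|z||w|$. By (5.2), the error caused by the replacement has $\ell^1$-norm at most $8(m+1)|z||w|\le16m|z||w|$.

Each $p_k(s_j)$ occurs in at most two components of $P$. Applying the preceding calculation to all blocks, and then the Cauchy–Schwarz inequality, we get

$$P''(s)[z,w]=-P'(s)\zeta+\varrho,\qquad\sum_j|\zeta_j|\le3|z||w|,\qquad\|\varrho\|_1\le32m|z||w|.$$

Consequently

$$\mathcal A^{-1}P''(s)[z,w]=-\zeta+\eta\mathcal A^{-1}\Omega\zeta+\mathcal A^{-1}\varrho.$$

By (5.4), (5.5) and $\eta=32m$, these three terms have norms at most $3|z||w|$, $9|z||w|$ and $|z||w|$. ∎

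Write $X$ as an orthogonal sum of subspaces $X_1,X_2,\dots$ of dimension $2Bm$. Let $D$ act on $X_j$ as multiplication by $\mu_j=h^{-4(j-1)}$. For any orthonormal vectors $v_{j,1},\dots,v_{j,m}\in X_j$, $1\le j\le B$, define

$$s_{j,k}(x)=\omega_k^{-1/2}\langle x,v_{j,k}\rangle,\qquad Q(x)=\eta x+\sum_{j,k}\omega_k^{-1/2}P_{j,k}(s(x))\,v_{j,k},\qquad F=DQ. \tag{5.6}$$

We also number the vectors lexicographically, as $v^{(1)},\dots,v^{(Bm)}$.

**Lemma 5.2.** *Every operator (5.6) has the following properties.*

(a) *It is monotone, $\|F'\|\le3h^2$, and Assumption 3 holds with $K=26$.*

(b) *It has a unique zero $\hat x$. We have $\|\hat x\|\le d$ and $\langle\hat x,v_{j,1}\rangle\ge m^{3/2}\tau$ for $j\le B$. For $\alpha=L/\kappa$,*
$$\|x_\alpha^\delta\|\le d,\qquad\|x_\alpha^\delta-\hat x\|\le d/(10h^2).$$

(c) *If $x$ is orthogonal to $v^{(l)}$ for all $l\ge i$, then $F(x)$ and $F'(x)$ are determined by $x$ and $v^{(1)},\dots,v^{(i)}$.*

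**Proof.** (a) Let $V$ be the span of the $v_{j,k}$. The map $x\mapsto s(x)$ is an isometry of $V$ onto $((\mathbb R^m)^B,|\cdot|)$. In these coordinates $Q$ acts on $V$ as $s\mapsto\eta s+\Omega^{-1}P(s)$, and it acts on $V^\perp$ as $\eta I$. Lemma 5.1 gives $\|Q'(x)^{-1}Q''(x)\|\le13$.

Put $Y(t)=Q'(u)^{-1}Q'(u+t(x-u))$. Then $Y(0)=I$ and $\|Y'(t)\|\le13\|x-u\|\,\|Y(t)\|$. For $\|x-u\|\le1/26$, Gronwall's inequality yields

$$\|Y(1)-I\|\le e^{13\|x-u\|}-1\le26\|x-u\|.$$

So (1.7) holds with $\Phi(x,u,v)=(Y(1)-I)v$.

By (5.3), $\|F'\|\le\eta+2h^2\le3h^2$. Let $w_j$ be the component of $w$ in $X_j$. Using (5.3), $H_j\ge0$ and $\mu_jh^2=\sqrt{\mu_{j-1}\mu_j}$, we obtain

$$\langle F'(x)w,w\rangle\ge\eta\sum_{j\ge1}\mu_j\|w_j\|^2-\sum_{j=2}^B\mu_jh^2\|w_{j-1}\|\|w_j\|\ge31\sum_{j\ge1}\mu_j\|w_j\|^2. \tag{5.7}$$

Thus $F$ is strictly monotone.

(b) By (5.7), $F$ is strongly monotone on the invariant subspace $V$, with constant $31\mu_B$. Hence its unique zero $\hat x$ exists, and both $\hat x$ and $x_\alpha^\delta$ lie in $V$. The coordinates $s=s(\hat x)$ satisfy

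$$\eta\omega_ks_{j,k}=p_k(s_j)-\delta_{k1}S(s_{j-1}). \tag{5.8}$$

In each block, $t_{m+1}\le\tau$ gives $\nu\le(2m+3)\tau$. If $s_{j,k}>0$, then $p_k(s_j)>0$ by (5.8), so $s_{j,k}<\nu-2\tau k$. Thus $s_{j,k}\le3m\tau$ in all cases. Summing (5.8) over the first $j$ blocks and using (5.1), we find

$$S(s_j)=\eta\sum_{i\le j}\sum_k\omega_ks_{i,k}\le192Bm^3\tau\le11d^2<W.$$

So $p_{m+1}(s_j)>0$, that is, $\nu>2\tau(m+1)$. Now $t_k\le\tau$ implies $s_{j,k}>(2m+1-2k)\tau>0$. In particular, $s_{j,1}\ge m\tau$ and $\|\hat x\|^2\le18Bm^3\tau^2\le d^2$.

Equation (1.4) and strong monotonicity on $V$ give

$$31\mu_B\|x_\alpha^\delta-\hat x\|^2\le-\alpha\langle x_\alpha^\delta,x_\alpha^\delta-\hat x\rangle.$$

Hence $\|x_\alpha^\delta\|\le\|\hat x\|\le d$ and $\|x_\alpha^\delta-\hat x\|\le\alpha d/(31\mu_B)$. By (5.1), $\alpha\le3h^{2-4B}$, and (b) follows.

(c) Let $v^{(i)}=v_{j,k}$. In block $j$ we have $t_l=t_k-2\tau(l-k)\le-\tau$ for $k<l\le m+1$. So these $p_l$ vanish in a neighborhood of $x$. There $S(s_j)=W$, and $\nu$ is determined by

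$$\sum_{l\le k}\psi(\nu-2\tau l-s_{j,l})=W.$$

This equation involves only $v_{j,1},\dots,v_{j,k}$.

In every later block the same argument applies with $k=1$. It gives $p_1=S=W$ and $p_l=0$ for $l>1$. Therefore $P_{j',l}$ vanishes near $x$ for all $j'>j$. The remaining terms of (5.6) involve only $v^{(1)},\dots,v^{(i)}$. ∎

**Theorem 5.3.** *Let $X$ be infinite-dimensional and separable. There are absolute constants $c,C,h_0>0$ such that, for $h\ge h_0$ and $\kappa\ge h^8$,*

$$c\min\Big\{\frac{h^2}{\ln^2h},\ \frac{(h\ln\kappa)^{2/3}}{\ln^{4/3}h}\Big\}\le\mathcal N(h,\kappa)\le C\min\big\{h^2,\ (h\ln\kappa)^{2/3}\big\}.$$

**Proof.** For the upper bound, note that $\|F(x_0)-y^\delta\|\le(L+\alpha)d$ and $\kappa^2\ge h^2(1+\kappa)$. So $\Lambda=2\ln\kappa$ satisfies the last condition in (2.5). If $\Lambda\le h^2$, use Theorem 2.6. Otherwise use Theorem 2.3. In both cases the error is at most $1/(16K)<d/20$.

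For the lower bound, consider a method that makes $N=Bm/2$ steps; a method that makes fewer can be given idle steps. We choose the vectors in (5.6) while it runs. When it presents its $i$-th point, choose $v^{(i)}$ in the appropriate $X_j$, orthogonal to the earlier vectors and to the first $i$ points. Answer with the values determined by Lemma 5.2(c).

When the method returns $\tilde x$, complete the orthonormal family with vectors orthogonal to all $N$ points and to $\tilde x$. All these choices are possible because $\dim X_j\ge m+N+1$. By Lemma 5.2(c), every answer is correct for the resulting operator $F$. By parts (a) and (b), this operator belongs to the class considered.

The point $\tilde x$ is orthogonal to $v_{j,1}$ for all $j>B/2$. Lemma 5.2(b) and (5.1) give

$$\|\tilde x-\hat x\|^2\ge\frac B2m^3\tau^2\ge\frac{Z\tau^2}{16}=\frac{d^2}{288}.$$

Consequently

$$\|\tilde x-x_\alpha^\delta\|\ge\frac d{17}-\frac d{10h^2}\ge\frac d{20}.$$

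It follows that $\mathcal N(h,\kappa)>Bm/2\ge\frac14B^{2/3}Z^{1/3}$. Finally, $B\ge\frac12\min\{Z,\ln\kappa/(4\ln h)\}$, and $Z$ is a constant multiple of $h^2/\ln^2h$. ∎

**Remark 5.4.** The equations used in this proof are ill-posed. Indeed, for unit vectors $w\in X_j$ with $j>B$, we have $\|F(\hat x+w)\|=\eta\mu_j\to0$ as $j\to\infty$. They have exact data, and by (5.7) they satisfy Assumption 4 with $\varphi(\alpha)=\alpha d/(31\mu_B)$. The proof also bounds the distance from $\tilde x$ to $\hat x$ itself. So the lower bound applies to every deterministic regularization method that uses values of $F$ and $F'$, whether or not it is based on (1.4).

## 6. Examples

**Example 6.1.** (Compare the source problems in [11].) Let $\mathcal O\subset\mathbb R^3$ be a bounded Lipschitz domain and let $b\in\mathbb R^3$. Let $f\in C^1(\mathbb R)$ be nondecreasing, with $f'$ Lipschitz continuous with constant $L_f$. For $x\in X=L^2(\mathcal O)$, let $F(x)=w\in H_0^1(\mathcal O)$ be the weak solution of

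$$-\Delta w+b\cdot\nabla w+f(w)=x.$$

Testing the difference of two such equations gives

$$\langle x-u,F(x)-F(u)\rangle\ge\|\nabla(F(x)-F(u))\|^2.$$

So $F$ is monotone and compact. The implicit function theorem gives

$$F'(x)=\big(-\Delta+b\cdot\nabla+f'(F(x))\big)^{-1}.$$

By the energy estimate and the embedding $H_0^1\subset L^4$, there is a constant $c_{\mathcal O}$ with

$$\|F(x)-F(u)\|_{L^4}\le c_{\mathcal O}\|x-u\|,\qquad\|F'(x)v\|_{L^4}\le c_{\mathcal O}\|v\|.$$

The resolvent identity now shows that (1.7) holds on all of $X$, with

$$\Phi(x,u,v)=\big(f'(F(u))-f'(F(x))\big)F'(x)v,\qquad K=c_{\mathcal O}^2L_f.$$

Thus the results of Section 2 apply from every starting point, however large $L_f$ is. For $b\ne0$ the derivative is not self-adjoint, so $F$ has no potential.

**Example 6.2.** Let $X=\ell^2$ and $F(x)_j=\rho_j(e^{x_j}-1)$, where $\rho_j>0$ and $\rho_j\to0$. This operator is monotone, and

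$$\Phi(x,u,v)_j=(e^{x_j-u_j}-1)v_j.$$

Assumption 3 holds with $K=2$. On the ball of radius $d$ around $x_0=0$, however, the constants in Assumptions 1 and 2 are at least $(e^d-1)/d$. If $\|x_\alpha^\delta\|\le d$, Theorem 2.3 gives quadratic convergence after at most $256d^2+1$ steps, for every $\alpha$ and every sequence $(\rho_j)$.
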